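# Accuracy Limits of Stepsize and Noise Scheduling in Differentially Private Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xuan and Wang improve the accuracy of $\epsilon$-differentially private gradient tracking by letting the stepsize and the noise level change over time. We study how much this freedom can yield. For $n$ agents, dimension $r$, gradient sensitivity $C$, and $\mu$-strongly convex objectives with condition number $\kappa$, put $E_0=r^2C^2/(n\epsilon^2\mu^2)$. The orders below treat the largest self-weight as fixed and assume that the initial error is not already smaller. With Laplace noise, every schedule that meets their privacy condition and their stepsize bound has worst-case mean-square error $\Omega(\kappa E_0)$. We construct a schedule with long steps that meets the same privacy condition and has error $O(E_0)$ on quadratic objectives, which is optimal among all schedules meeting it. The gain extends to objectives with Lipschitz Hessians once $n\epsilon^2$ is large. Our main result rules out such a gain under the assumptions of their convergence theorems, which allow any smooth strongly convex objective and any independent centered noise of bounded variance. There the best worst-case error is $\Theta(\kappa E_0)$, even with steps up to $\theta/\mu$ for any fixed $\theta<1$, provided that the self-weights are equal and $r\ge\kappa^2$. The noise used in this last lower bound is not Laplace.

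*Key words:* Distributed optimization; Gradient tracking; Differential privacy; Lower bounds; Long stepsizes.

## 1 Introduction

We study a network of $n$ agents that exchange messages with their neighbors in order to solve

$$\min_{x\in\mathbb R^r} f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

The function $f_i$ belongs to agent $i$ and must be protected from an observer of all messages.

A common way to obtain differential privacy (DP) in this setting is to add Laplace noise to the messages [2,3,4]. Several impossibility theorems show that this generally prevents exact convergence [3,5,6], so the size of the remaining error matters. Building on the robust tracking method of Pu [7], Xuan and Wang [1] allow the stepsize and the noise level to vary. They give a privacy condition for arbitrary schedules and prove convergence bounds for stepsizes below $2/(\mu+L)$, where $L$ is the smoothness constant. For the schedules that they certify as private over an infinite horizon, their bound on the limiting error is an unspecified constant. This leaves open what the best schedule can achieve.

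There is a reason to expect much from longer steps. Protecting a step $h$ with noise of scale $a$ spends a budget proportional to $h/a$ and adds a variance proportional to $a^2$. At a fixed budget, the smallest total variance is therefore proportional to $(\sum_k h_k^{2/3})^3$, which favors a few long steps over many short ones. Without noise, long steps are known to accelerate gradient descent, both on quadratics [8] and, through the silver schedule, on all smooth strongly convex functions [9]. Recent lower bounds [10–14] show that the silver exponent is optimal. They count noiseless iterations and leave room for a polynomial gain in private accuracy. Long steps with stochastic gradients are studied in [15,16], where the resource is samples or iterations rather than a privacy budget.

Our contributions are the following, with the conventions of the abstract.

1) For Laplace noise, quadratic objectives and any stepsize cap $\bar H\in[1/L,1/\mu]$, the best worst-case error under the privacy condition of [1] is $\Theta(E_0/(\mu\bar H))$ (Theorems 1 and 2). On quadratics, which include both numerical examples of [1], the stepsize range analyzed there thus loses a factor of order $\kappa$.

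2) The same improvement holds for objectives with a Lipschitz Hessian, up to an additive term of order $E_0^2$ (Corollary 1).

3) Over all smooth strongly convex objectives and all independent centered noises with at most the Laplace variance, steps up to $\theta/\mu$ gain only a constant factor over steps $1/L$ (Theorem 3, for equal self-weights and $r\ge\kappa^2$). Long steps amplify earlier noise enough to cancel their advantage. Within this range, the bound $O(\kappa E_0)$ of Theorem 2 is the best that any analysis under the convergence assumptions of [1] can prove.

To our knowledge, these are the first matching bounds on how the accuracy of private gradient tracking, optimized over schedules, depends on the condition number. They concern the algorithm of [1], not every private protocol.

We use three ideas from earlier work. The ordering of Chebyshev steps is due to Lebedev and Finogenov [17], and its stability under noise was analyzed by Agarwal, Goel and Zhang [18]. The cube-root allocation of a Laplace budget appears in Kuru et al. [19]. Our hard function adapts the checkpoint chains of Ma and Chen [10] and Jung, Cho and Yun [11], and the circular bending of Ye and Liu [12]. The new ingredient in Theorem 3 is a potential argument (Lemma 4) that bounds the amplification from all starting times together, with no logarithmic loss.

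Sec. 2 describes the algorithm and the privacy conditions. Sec. 3 proves contributions 1 and 2, and Sec. 4 proves contribution 3. Sec. 5 concludes.

## 2 Preliminaries and problem formulation

### 2.1 Notations

Bold letters denote $n\times r$ matrices with one row per agent, and $\bar x$ is the average of the rows of $\boldsymbol x$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The matrix $W_o$ is the weight matrix $W=[w_{ij}]$ with its diagonal set to zero.

### 2.2 Distributed optimization

A *schedule* consists of deterministic stepsizes $h_k\ge0$ and noise scales $a_k,b_k>0$. Starting from $\boldsymbol s_0=\boldsymbol x_0=0$, the algorithm of [1] is

$$\begin{aligned}
\boldsymbol s_{k+1}&=W\boldsymbol s_k+a_kW_o\boldsymbol\eta_k+h_k\nabla F(\boldsymbol x_k),\\
\boldsymbol x_{k+1}&=W\boldsymbol x_k+b_kW_o\boldsymbol\xi_k-(\boldsymbol s_{k+1}-\boldsymbol s_k),
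\end{aligned}\tag{2}$$

where $\nabla F(\boldsymbol x)$ has rows $\nabla f_i(x_i)$. We have absorbed the constant $\alpha$ of [1] into $\boldsymbol s_k$. In the notation there, $h_k=\alpha\gamma_k$, $a_k=\alpha\beta_kb_\eta$ and $b_k=\beta_kb_\xi$. The schedules we construct have $a_k=b_k$, so they are of this form.

**Assumption 1.** Every $f_i$ is $\mu$-strongly convex and $L$-smooth.

**Assumption 2.** The minimizer $x^*$ of $f$ satisfies $\|x^*\|\le D$ and $\|\nabla f_i(x^*)\|\le C$ for all $i$.

**Assumption 3.** All entries of all $\boldsymbol\eta_k,\boldsymbol\xi_k$ are independent and centered, with $\mathbb E\|\eta_{i,k}\|^2\le2r$ and $\mathbb E\|\xi_{i,k}\|^2\le2r$.

**Assumption 4.** We have $n\ge2$. The matrix $W$ is nonnegative, symmetric and doubly stochastic, its diagonal is positive, and its graph is connected.

By *Laplace noise* we mean that every entry has density $\frac12e^{-|t|}$, which satisfies Assumption 3. The convergence theorems of [1] apply to every problem and noise covered by Assumptions 1, 3 and 4. We set

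$$\kappa=\frac L\mu,\qquad \tau=1-\max_iw_{ii},\qquad \bar h=\sup_kh_k,\qquad E_0=\frac{r^2C^2}{n\epsilon^2\mu^2},$$

and measure accuracy by

$$\mathrm{err}=\limsup_{k\to\infty}\frac1n\sum_{i=1}^n\mathbb E\|x_{i,k}-x^*\|^2 .$$

Averaging (2) over the agents gives

$$\bar x_{k+1}=\bar x_k-\frac{h_k}n\sum_i\nabla f_i(x_{i,k})+\frac1n\sum_i(1-w_{ii})(b_k\xi_{i,k}-a_k\eta_{i,k}).\tag{3}$$

### 2.3 Differential privacy

The *transcript* consists of all messages $s_{i,k}+a_k\eta_{i,k}$ and $x_{i,k}+b_k\xi_{i,k}$. In [1], $C$ bounds all gradients. Such a bound cannot hold on the whole of $\mathbb R^r$ under strong convexity, so we bound differences of gradients instead.

**Definition 1.** Two problems satisfying Assumption 1 are *adjacent* if they differ only at one agent $i$, and $\sup_x\|\nabla f_i(x)-\nabla f_i'(x)\|\le C$. A schedule is *$\epsilon$-DP* if, under Laplace noise, the probability of any set of transcripts changes by a factor of at most $e^\epsilon$ between adjacent problems.

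Fix a transcript and two adjacent problems. Only the states of agent $i$ differ. Put $w=w_{ii}$ and $\Delta g_t=\nabla f_i(x_{i,t})-\nabla f_i'(x_{i,t}')$. Induction in (2) gives

$$\Delta s_k=\sum_{t<k}w^{k-1-t}h_t\Delta g_t,\qquad \Delta x_k=\sum_{t<k}\chi_{k-t}h_t\Delta g_t,\tag{4}$$

where $\chi_l=(l-1)(1-w)w^{l-2}-w^{l-1}$. The log-likelihood ratio of the transcript is at most $\sum_k(\|\Delta s_k\|_1/a_k+\|\Delta x_k\|_1/b_k)$. Hence, if $\|\Delta g_t\|\le2C$ whenever $h_t>0$, a sufficient condition for $\epsilon$-DP is

$$2\sqrt r\,C\sum_{k\ge1}\sum_{t<k}h_t\left(\frac{w^{k-1-t}}{a_k}+\frac{|\chi_{k-t}|}{b_k}\right)\le\epsilon\quad\text{for every }w\in\{w_{11},\dots,w_{nn}\}.\tag{5}$$

This is the condition of [1, Theorem 2] over an infinite horizon. Our lower bounds need only

$$\sum_{k\ge0}\frac{h_k}{a_{k+1}}\le\Lambda:=\frac{2\epsilon}{\sqrt r\,C}.\tag{6}$$

**Proposition 1.** Under Assumption 4, condition (5) implies (6). Every $\epsilon$-DP schedule with $\bar h\le\tau/(6\mu)$ also satisfies (6).

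*Proof.* For the first claim, keep the terms $h_{k-1}/a_k$ in (5).

For the second, take $f_i'=\frac\mu2\|x\|^2$ and $f_i=f_i'+c\langle\boldsymbol1,x\rangle$ with $c=C/\sqrt r$. Then $\Delta g_t=c\boldsymbol1+\mu\Delta x_t$. Since $\sum_l|\chi_l|\le2/\tau$, induction in (4) shows that the entries of $\Delta x_t$ are at most $c/(2\mu)$ in modulus and those of $\Delta g_t$ lie in $[c/2,3c/2]$. Thus $\|\Delta s_{k+1}\|_1\ge h_k\sqrt r\,C/2$.

With positive probability, each entry of each message of agent $i$ up to time $K$ falls on the side of its conditional mean that faces away from the adjacent problem's mean. On this event the log-likelihood ratio up to time $K$ equals $\sum_{k\le K}(\|\Delta s_k\|_1/a_k+\|\Delta x_k\|_1/b_k)$. This sum must be at most $\epsilon$. Letting $K\to\infty$ gives (6). ∎

For $\bar h\le\tau/(6\mu)$, a sharper privacy analysis therefore cannot avoid our lower bounds.

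## 3 Influence of the largest stepsize on optimization accuracy

### 3.1 A lower bound under Laplace noise

**Theorem 1.** Suppose that Assumption 4 holds, the noise is Laplace, and the schedule satisfies (6). For $f_i(x)=\frac\mu2\|x-x^*\|^2$ with $\|x^*\|=D$,

$$\mathrm{err}\ge\min\left\{\frac{D^2}2,\ \frac{\tau^2E_0}{2000}\max\Big\{1,\frac1{\mu\bar h}\Big\}\right\}.$$

If $\sum_kh_k=\infty$, then $\mathrm{err}=\infty$.

*Proof.* Fix $K$ and put $P_k=\prod_{j=k}^{K-1}(1-\mu h_j)$. By (3),

$$\mathbb E\|\bar x_K-x^*\|^2\ge P_0^2D^2+\frac{2r\tau^2}n\sum_{k<K}P_{k+1}^2a_k^2,\tag{7}$$

and $\mathrm{err}$ is at least the upper limit of the left side. If $\sum_kh_k\le1/(4\mu)$, then $P_0\ge3/4$ and we are done. If $h_k\not\to0$, then (6) forces $a_k$ to be unbounded, and the term $k=K-1$ gives $\mathrm{err}=\infty$.

In the remaining case, take $K$ large and let $k_0$ be the largest index with $\sum_{k=k_0}^{K-1}h_k\ge1/(4\mu)$. Put $I=\{k_0,\dots,K-2\}$. Then $u:=\sum_Ih_k\ge1/(8\mu)$, and $P_{k+2}\ge3/4$ for $k\in I$. Hölder's inequality gives

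$$\Big(\sum_I\frac{h_k}{a_{k+1}}\Big)^2\sum_Ia_{k+1}^2\ \ge\ \Big(\sum_Ih_k^{2/3}\Big)^3\ \ge\ \max\{u^2,u^3/\bar h\}.$$

Substituting this and (6) into (7) proves the bound. If $\sum_kh_k=\infty$, then $k_0\to\infty$ with $K$. In that case $\sum_Ih_k/a_{k+1}\to0$, and (7) diverges. ∎

The convergence analysis of [1] requires $\bar h<2/(\mu+L)$, so that $1/(\mu\bar h)>\kappa/2$. No choice of decay exponents or noise levels in that range can remove the factor $\kappa$.

### 3.2 A matching schedule

We separate the gradient steps by rounds of zero stepsize, during which the agents approach consensus. Let $H_1,\dots,H_N$ and $\sigma_1,\dots,\sigma_N$ be positive, and let $T\ge2$ be an integer. Put $t_j=(j-1)T$ and $\varrho=1-\tau/2$. Set $h_{t_j}=H_j$, set all other steps to zero, and let

$$a_0=b_0=\varrho^T,\qquad a_k=b_k=\sum_{j:\,t_j<k}\sigma_j\varrho^{k-1-t_j}\quad(k\ge1).\tag{8}$$

**Lemma 1.** Suppose that Assumptions 1–4 hold and

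$$\sum_{j=1}^N\frac{H_j}{\sigma_j}\le\frac{\tau\epsilon}{16\sqrt r\,C}.\tag{9}$$

Then this schedule satisfies (5), and it is $\epsilon$-DP for all large $T$. Moreover, there are independent centered vectors $e_j$ with $\mathbb E\|e_j\|^2\le8r\sigma_j^2/(n\tau)$ such that the recursion

$$z_0=0,\qquad z_j=z_{j-1}-H_j\nabla f(z_{j-1})+e_j\tag{10}$$

satisfies $\sqrt{\mathrm{err}}\le\|z_N-x^*\|_{L^2}+o(1)$ as $T\to\infty$, uniformly over the problem and the noise. Each $e_j$ is a linear combination of the vectors $\eta_{i,k},\xi_{i,k}$.

*Proof.* See Appendix A. ∎

**Theorem 2.** There is an absolute constant $c_1$ with the following property. Suppose that Assumption 4 holds and $1/L\le\bar H\le1/\mu$. Then there is an $\epsilon$-DP schedule with $\bar h\le\bar H$ that satisfies (5) and gives

$$\mathrm{err}\le\frac{c_1}{\tau^3}\,\frac{E_0}{\mu\bar H}$$

whenever Assumptions 1–3 hold and $f$ is quadratic. For $\bar H=1/L$, the bound $c_1\tau^{-3}\kappa E_0$ holds without requiring $f$ to be quadratic.

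*Proof.* **Step 1: Chebyshev lists.** The *polynomial* of a list of steps is the product of $1-\lambda H$ over its entries $H$. Write $\lambda=L\sin^2\phi$ for $\lambda\in[0,L]$. For $d$ a power of two and $\omega\in(0,\pi)$, define lists by

$$\mathcal C(1,\omega)=\Big(\frac1{L\sin^2(\omega/2)}\Big),\qquad \mathcal C(2d,\omega)=\mathcal C(d,\omega/2)\ \text{followed by}\ \mathcal C(d,\pi-\omega/2).$$

By the double-angle formula, the polynomial of $\mathcal C(d,\omega)$ is $(\cos2d\phi-\cos\omega)/(1-\cos\omega)$. Its modulus is at most 1 when $\omega\ge\pi/2$. By induction, every proper suffix of $\mathcal C(d,\omega)$ is a concatenation of lists with angles above $\pi/2$. So every suffix of $\mathcal C(d,\pi/2)$ has a polynomial of modulus at most 1 on $[0,L]$. Reading off the roots, the entries of $\mathcal C(d,\pi/2)$ are

$$\frac1{L\sin^2\big((2j-1)\pi/(4d)\big)}\le\frac{4d^2}{L(2j-1)^2},\qquad j=1,\dots,d.$$

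**Step 2: one cycle.** Let $m\ge1$ be the largest power of two with $m^2\le L\bar H$. Put $\nu=m^2/\kappa$, so that $\mu\bar H/4<\nu\le1$. A *cycle* is the step $1/L$ followed by the lists $\mathcal C(d,\pi/2)$ for $d=1,2,4,\dots,m/2$. Its steps are at most $m^2/L\le\bar H$. Since $\sum_j(2j-1)^{-4/3}\le5/2$,

$$\sum_{\text{cycle}}H^{2/3}\le6(\nu/\mu)^{2/3}.\tag{11}$$

The polynomial of a cycle is $R\cos\phi\cos m\phi$, where $R=\sin(m\phi)/(m\sin\phi)\in[-1,1]$. For $\lambda\in[\mu,L]$, its square is at most

$$R^2(1-m^2R^2\sin^2\phi)\le R^2(1-\nu R^2)\le\frac1{1+\nu}.$$

**Step 3: noise allocation.** Let $H_1,\dots,H_N$ consist of $J$ cycles. Put $\pi_j=(1+\nu)^{-i/2}$ if $i$ cycles follow the one that contains step $j$. For quadratic $f$, Steps 1 and 2 give

$$\mathbb E\|z_N-x^*\|^2\le(1+\nu)^{-J}D^2+\frac{8r}{n\tau}\sum_j\pi_j^2\sigma_j^2.\tag{12}$$

If $\bar H=1/L$, a cycle is the single step $1/L$. Under Assumption 1 this step contracts the distance to $x^*$ by $1-1/\kappa\le(1+\nu)^{-1/2}$, so (12) holds for every $f$.

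By (11), $\Gamma:=\sum_j(H_j\pi_j)^{2/3}\le30\,\nu^{-1/3}\mu^{-2/3}$. Choose

$$\sigma_j=\frac{16\sqrt r\,C\,\Gamma}{\tau\epsilon}\Big(\frac{H_j}{\pi_j^2}\Big)^{1/3}.$$

Then (9) holds with equality, and the last term of (12) equals $2048\,\tau^{-3}\mu^2\Gamma^3E_0=O(\tau^{-3}E_0/\nu)$. Take $J$ large and then $T$ large, and apply Lemma 1. ∎

For $\bar H=1/\mu$, the condition number disappears from the bound. This persists when the curvature varies slowly at the scale of the error.

**Corollary 1.** Suppose that Assumption 4 holds, the noise is Laplace, and $1/L\le\bar H\le1/\mu$. There is an $\epsilon$-DP schedule with $\bar h\le\bar H$ that satisfies (5) and gives

$$\mathrm{err}\le\frac{c_2}{\tau^3}\,\frac{E_0}{\mu\bar H}+K(\kappa,\tau)\frac{M^2E_0^2}{\mu^2}$$

whenever Assumptions 1 and 2 hold and $\nabla^2f$ is $M$-Lipschitz. Here $c_2$ is an absolute constant, and $K(\kappa,\tau)$ depends only on $\kappa$ and $\tau$.

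*Proof.* Below, $K_1,K_2,K_3$ depend only on $\kappa$ and $\tau$. In (10), use first the steps and noise levels of Theorem 2 for the cap $1/L$, and then those for the cap $\bar H$. Give each stage the budget $\epsilon/2$.

Under Laplace noise, $\mathbb E\|e_j\|^4\le6(\mathbb E\|e_j\|^2)^2$. In the first stage every gradient step is a contraction, and the terms $\pi_j\sigma_j$ form a geometric sequence. By the triangle inequality, a sufficiently long first stage ends with $\|z-x^*\|_{L^4}\le K_1\sqrt{E_0}$.

For the second stage take the least $J\ge1$ with $(1+\nu)^{-J}K_1^2\le1$. Its length is bounded in terms of $\kappa$ and $\tau$, so all its iterates satisfy $\|z_j-x^*\|_{L^4}\le K_2\sqrt{E_0}$. Replacing $\nabla f$ by its linearization at $x^*$ changes each update by at most $MK_2^2E_0/(2\mu)$ in $L^2$. It therefore changes the last iterate by at most $K_3ME_0/\mu$. The linearized recursion obeys (12) with $K_1^2E_0$ in place of $D^2$. Lemma 1 completes the proof. ∎

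## 4 A lower bound for general objective functions

We now show that the factor $\kappa$ cannot be removed under Assumptions 1–4 alone.

**Theorem 3.** For each $\theta\in(0,1)$ there is $c_\theta>0$ with the following property. Suppose that Assumption 4 holds, $w_{ii}=1-\tau$ for all $i$, and $r\ge\kappa^2$. For every schedule that satisfies (6) and $\bar h\le\theta/\mu$, there are a problem and a noise satisfying Assumptions 1–3 for which

$$\mathrm{err}\ge c_\theta\min\{D^2,\ \tau^2\kappa E_0\}.$$

All agents have the same objective in this problem.

Fix the constants

$$\delta=\frac1{864},\qquad R=\frac{32}{\delta^2(1-\theta)},\qquad B=Re^{R/\delta}.$$

If $\kappa$ is bounded in terms of $\theta$, Theorem 3 follows from Theorem 1. We may therefore assume that $\kappa$ is large.

Multiplying the objectives and $C$ by a constant, and dividing the steps by it, preserves the iterates, condition (6) and $E_0$. We use this to arrange $L-\mu=2$, that is, $\mu=2/(\kappa-1)$. Put $S=\delta/\mu$. Since $\kappa$ is large, $S\ge B$ and $\mu\le1$. A step is called *long* if it is at least $B$.

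### 4.1 Amplification by long steps

A long step can move an error to a new coordinate and enlarge it. The following version of the construction in [12] includes strong convexity and leaves the old coordinate exactly at zero.

**Lemma 2.** Let $B\le H\le\theta/\mu$, and let $h_0,\dots,h_{m-1}\ge0$ have sum $u\le\min\{H,S\}$, where $m\ge0$. There are a convex 1-smooth function $\varphi:\mathbb R^2\to\mathbb R$ and a number $A\ge H/(u+4\delta H)$ such that:

(a) $\nabla\varphi=0$ on $[0,\delta/8]\times[0,\infty)$.

(b) Gradient descent on $\frac\mu2\|y\|^2+\varphi(y)$ with steps $h_0,\dots,h_{m-1},H$ takes $(1,0)$ to $(0,A)$. All earlier iterates lie in $[0,\infty)\times[0,\delta A/8]$.

*Proof.* See Appendix B. ∎

By Theorem 1, we may assume $\sum_kh_k<\infty$. Fix $K$ with $\sum_{k\ge K}h_k\le S$.

For $k\le K$, choose indices $k\le j_1<\dots<j_m<K$ of long steps, where $m\ge0$. They split the other steps with indices in $[k,K)$ into $m+1$ consecutive gaps, with sums $u_1,\dots,u_{m+1}$. We call this choice a *route from $k$* if $u_i\le\min\{h_{j_i},S\}$ for $i\le m$ and $u_{m+1}\le S$. Its *gain* is

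$$\prod_{i=1}^m\frac{h_{j_i}}{u_i+4\delta h_{j_i}}.$$

We also allow the empty route from $K+1$, with gain 1.

**Lemma 3.** Given a route from $k$ with $m$ indices and gain $G$, and given $D_1>0$, there is a $\mu$-strongly convex, $L$-smooth function on $\mathbb R^{m+1}$, minimized at 0, with the following property. Gradient descent started at $(D_1,0,\dots,0)$ with steps $h_k,h_{k+1},\dots$ converges to a point of norm at least $GD_1/2$.

*Proof.* Apply Lemma 2 to gap $i$ and the step $h_{j_i}$ to obtain $\varphi_i$ and $A_i$. Put $D_{i+1}=A_iD_i$ and consider

$$\frac\mu2\|y\|^2+\sum_{i=1}^mD_i^2\,\varphi_i(y_i/D_i,\ y_{i+1}/D_i).$$

The odd terms of the sum act on disjoint pairs of coordinates, and so do the even terms. The function is therefore $(\mu+2)$-smooth. By (a), it is minimized at 0.

Suppose that gap $i$ starts with $y_i=D_i$ and all other coordinates zero. Along the scaled trajectory in (b), term $i-1$ is evaluated on $\{0\}\times[0,\infty)$, and term $i+1$ on $[0,\delta/8]\times\{0\}$. The terms other than $i-1,i,i+1$ are evaluated at the origin. By (a), only term $i$ contributes to the gradient of the sum. The iterates thus follow that trajectory, and gap $i+1$ starts with $y_{i+1}=D_{i+1}$ and all other coordinates zero.

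After the last chosen step, the remaining steps sum to at most $2S$. They multiply $D_{m+1}\ge GD_1$ by $\prod(1-\mu h_j)\ge1-2\delta\ge1/2$. ∎

Let $q_k$ be the largest gain of a route from $k$, raised to the power $2/3$. Set $q_k=0$ if there is no such route. Put $\hat h_k=\min\{h_k,B\}$. The next lemma is the core of the proof. It says that if an error can no longer be preserved from time $k$, then the later steps carry weighted length of order $S$, even when each long step is counted only as $B$.

**Lemma 4.** For $0\le k\le K$, we have $q_k\le36\,q_{k+1}$ and

$$Sq_k+\sum_{j=k}^{K-1}\hat h_j\,q_{j+1}\ge S.\tag{13}$$

*Proof.* For $u\ge0$, define $Q_k(u)$ in the same way as $q_k$, but with $u$ added to the sum of the first gap. Thus $q_k=Q_k(0)$ and $Q_K=\mathbf 1_{[0,S]}$. For $H\ge B$ let

$$\psi_H(u)=\Big(\frac H{u+4\delta H}\Big)^{2/3}\,\mathbf 1\{u\le\min(H,S)\},$$

and let $\psi_H=0$ for $H<B$. A route either skips index $k$ or uses it, so for $k<K$

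$$Q_k(u)=\max\{Q_{k+1}(u+h_k),\ q_{k+1}\psi_{h_k}(u)\}.$$

Each $Q_k$ is therefore nonincreasing and vanishes beyond $S$. The first claim follows from $\psi_H\le(4\delta)^{-2/3}=36$ and $q_K=q_{K+1}=1$.

Consider the area $\Psi_k=\int_0^\infty Q_k(u)\,du$. It satisfies $\Psi_K=S$ and $\Psi_k\le Sq_k$. Monotonicity gives

$$\int_0^\infty Q_{k+1}(u+h_k)\,du\ge\Psi_{k+1}-h_kq_{k+1}.\tag{14}$$

Also, for $B\le H\le S$,

$$\int_0^H\psi_H(u)\,du=3H\big((1+4\delta)^{1/3}-\tfrac16\big)\ge\tfrac52H.\tag{15}$$

There are three cases.

1) If $h_k<B$, then (14) gives $\Psi_k\ge\Psi_{k+1}-\hat h_kq_{k+1}$.

2) If $B\le h_k\le S$, the difference $Q_k(u)-Q_{k+1}(u+h_k)$ is nonnegative everywhere and at least $q_{k+1}(\psi_{h_k}(u)-1)$ on $[0,h_k]$. By (14) and (15), $\Psi_k\ge\Psi_{k+1}+\frac12h_kq_{k+1}$.

3) If $h_k>S$, then $\psi_{h_k}\ge\psi_S$. Hence $\Psi_k\ge\frac52Sq_{k+1}\ge\Psi_{k+1}$.

In all cases $\Psi_k\ge\Psi_{k+1}-\hat h_kq_{k+1}$. Summing proves (13). ∎

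### 4.2 Proof of Theorem 3

All agents receive the same objective, which is a sum of functions of disjoint blocks of coordinates. Unused coordinates receive $\frac\mu2y^2$. Under (2), the blocks evolve separately. If the agents agree on both $x$ and $s$ in a block and no further noise enters it, then (2) reduces to gradient descent in that block.

Put $\Sigma_k=\sum_{j=k}^{K-1}\hat h_jq_{j+1}$.

**Case I: $\Sigma_0<S/2$.** By (13), $q_k\ge1/2$ for all $k\le K$. Hence $\sum_{j<K}\hat h_j\le S$, and at most $S$ of these steps are long. Apply Lemma 3 to a best route from 0, with $D_1=D$. This needs at most $S+1\le r$ coordinates. Translate the function so that the starting point is the origin, and use zero noise. The gain is at least $2^{-3/2}$, so $\mathrm{err}\ge D^2/32$.

**Case II: $\Sigma_0\ge S/2$.** Let $k_0$ be the largest index with $\Sigma_{k_0}\ge S/2$. Unless stated otherwise, sums below run over $k_0\le j<K$. By (13), $q_k\ge1/2$ for $k_0<k\le K$. Together with $\Sigma_{k_0+1}<S/2$ and $q_{j+1}\le36q_{j+2}$, this gives

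$$\sum_j\hat h_j\le S+B\le2S,\qquad \sum_j\hat h_jq_{j+2}\ge\frac S{72}.\tag{16}$$

In particular, at most $S$ of these steps are long.

The noise that protects step $j$ has scale $a_{j+1}$ and first enters $\boldsymbol x_{j+2}$. Accordingly, put $V_j=a_{j+1}^2q_{j+2}^3$. By Hölder's inequality and (6),

$$\frac S{72}\le\sum_j\Big(\frac{\hat h_j}{a_{j+1}}\Big)^{2/3}(\hat h_jV_j)^{1/3}\le\Lambda^{2/3}\Big(\sum_j\hat h_jV_j\Big)^{1/3}.$$

Let $I$ index the $\lceil S\rceil$ largest positive values $V_j$, or all positive values if there are fewer. Put $V=\sum_{j\in I}V_j$. Outside $I$ we have $V_j\le V/S$. So (16) gives $\sum_j\hat h_jV_j\le(B+2)V$, and

$$V\ge\frac{S^3}{72^3(B+2)\Lambda^2}.\tag{17}$$

Give each $j\in I$ its own block. On it, use the function of Lemma 3 for a best route from $j+2$, with

$$D_1=\tau a_{j+1}\sqrt{2r/(n-1)}.$$

The blocks need at most $(S+1)^2\le\kappa^2\le r$ coordinates in total. The minimizer is $x^*=0$, and Assumptions 1 and 2 hold.

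For $j\in I$, and independently for each agent $i$, let the entry of $\eta_{i,j+1}$ at the first coordinate of block $j$ equal

$$-\sqrt{2r/(n-1)}\ \text{ with probability }1-\tfrac1n,\qquad \sqrt{2r(n-1)}\ \text{ with probability }\tfrac1n.$$

These variables are also independent across $j$, and all other noise entries are zero. Each variable has mean zero and variance $2r$, so Assumption 3 holds.

With probability $(1-1/n)^n\ge1/4$, all agents draw the first value at time $j+1$. Block $j$ is zero through that time, and $W_o\boldsymbol1=\tau\boldsymbol1$. On this event, every agent therefore has $x=-s=(D_1,0,\dots,0)$ in block $j$ at time $j+2$. By Lemma 3, the squared error in this block converges to at least $D_1^2q_{j+2}^3/4$. Summing over blocks gives

$$\mathrm{err}\ge\frac{\tau^2r}{8n}\,V.$$

Finally, insert (17), $\Lambda^2=4\epsilon^2/(rC^2)$ and $S^3=\delta^3(\kappa-1)/(2\mu^2)$. This yields $\mathrm{err}\ge c_\theta\tau^2\kappa E_0$. ∎

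**Remark 1.** In high dimension, the hard noise can be added on top of Laplace noise. Fix $W$, $\mu$, $L$, $C$, $\epsilon$ and the steps. Let $r\to\infty$ with $a_k,b_k$ proportional to $\sqrt r$ and $D$ proportional to $r$, which preserves (5) and (6). We may assume that $\sum_kh_k$ and $\sum_k(a_k^2+b_k^2)$ are finite, since otherwise the quadratic of Theorem 1 has infinite error.

The construction leaves a root-mean-square error proportional to $r$ on at most $\kappa^2$ coordinates. The linear part of (2) has bounded powers. By Gronwall's inequality, adding Laplace noise moves these coordinates by only $O(\sqrt r)$ in $L^2$. For large $r$, the lower bound thus persists when the Laplace noise is accompanied by an independent disturbance of no greater total variance.

## 5 Conclusions

We have determined, for fixed $\tau$ and large initial error, how the best accuracy of the algorithm in [1] depends on the condition number in two settings. On quadratic objectives with Laplace noise, long steps reduce the error from $\Theta(\kappa E_0)$ to $\Theta(E_0)$. Under the general convergence assumptions of [1], the best worst-case error remains $\Theta(\kappa E_0)$ for equal self-weights, $r\ge\kappa^2$ and steps up to $\theta/\mu$.

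The constant $c_\theta$ in our proof is extremely small, so Theorem 3 is a statement about the order in $\kappa$. We have also not optimized the number of communication rounds. For exactly Laplace noise and all smooth strongly convex objectives, our results place the best error between orders $E_0$ and $\kappa E_0$, and we leave its exact order open.

## Appendix

### A Proof of Lemma 1

**Step 1: privacy.** For $w=w_{ii}$ we have $\varrho-w\ge(1-w)/2$. Hence

$$\sum_{l\ge1}\frac{w^{l-1}+|\chi_l|}{\varrho^{l-1}}\le\frac{2\varrho}{\varrho-w}+\frac{(1-w)\varrho}{(\varrho-w)^2}\le\frac8\tau.$$

Since $a_{t_j+l}=b_{t_j+l}\ge\sigma_j\varrho^{l-1}$, condition (9) implies (5).

It remains to check that $\|\Delta g_{t_j}\|\le2C$. Adjacency and smoothness give $\|\Delta g_t\|\le C+L\|\Delta x_t\|$. If the desired bound holds at the earlier nonzero steps, then by (4)

$$\|\Delta x_{t_j}\|\le2C\sum_{j'<j}H_{j'}\,|\chi_{(j-j')T}|.$$

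For large $T$ this is at most $C/L$, whatever the transcript and the adjacent pair. Induction on $j$ proves $\epsilon$-DP.

**Step 2: accuracy.** Put

$$\zeta_k=\frac1n\sum_i(1-w_{ii})(\xi_{i,k}-\eta_{i,k}),\qquad e_j=\sigma_j\sum_{l=1}^{T-1}\varrho^{l-1}\zeta_{t_j+l}.$$

The $e_j$ are independent and centered. Their variance bound follows from $\mathbb E\|\zeta_k\|^2\le4r/n$ and $1/(1-\varrho^2)\le2/\tau$.

All estimates below are in $L^2$. Their constants may depend on $W,r,\mu,L,C,D$ and the lists $(H_j),(\sigma_j)$, but not on $T$, the problem or the noise law. In particular, $z_0,\dots,z_N$ are $O(1)$.

Let $Z_k$ collect the deviations of $\boldsymbol s_k$ and $\boldsymbol x_k$ from their row averages. By (2),

$$Z_{k+1}=\begin{bmatrix}W&0\\I-W&W\end{bmatrix}Z_k+U_k,\qquad \|U_k\|_{L^2}=O\big(a_k+h_k\|\nabla F(\boldsymbol x_k)\|_{L^2}\big).$$

On matrices with zero row average, this block matrix has spectral radius below 1, by Assumption 4. Also $\|\nabla f_i(x)\|\le C+L\|x-x^*\|$.

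We show by induction that $Z_{t_j}=o(1)$ and $\bar x_{t_j}=z_{j-1}+o(1)$ for $j\le N+1$, where $t_{N+1}=NT$. This is clear for $j=1$. Suppose that it holds for some $j\le N$. Then $\nabla F(\boldsymbol x_{t_j})=O(1)$, so $U_{t_j+l}=O(\varrho^l)$ for $0\le l<T$. Hence $Z_{t_{j+1}}=o(1)$.

By smoothness, the average gradient at time $t_j$ is $\nabla f(z_{j-1})+o(1)$. By (8), $\sum_{k=t_j}^{t_{j+1}-1}a_k\zeta_k=e_j+O(\varrho^T)$. So (3) gives $\bar x_{t_{j+1}}=z_j+o(1)$, which completes the induction.

After time $t_{N+1}$ there are no gradient steps. The remaining noise moves the average by $O(\varrho^T)$, and $Z_k\to0$ as $k\to\infty$. This proves the lemma. ∎

### B Proof of Lemma 2

**Step 1: the trajectory.** Set $z_m=e_m=(0,-1)$. For $j=m-1,\dots,0$, define

$$v_j=z_{j+1}+h_j(\delta,0),\qquad e_j=\frac{v_j}{\|v_j\|},\qquad z_j=\frac{v_j+h_je_j}{1-\mu h_j}.$$

Write $z_j=(X_j,-Y_j)$. Then $X_j\ge0$, $Y_j\ge Y_{j+1}\ge1$, $e_j=z_j/\|z_j\|$, and

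$$z_{j+1}=z_j-h_j\big(\mu z_j+(\delta,0)+e_j\big).\tag{18}$$

We have $\prod_j(1-\mu h_j)\ge1-\delta$ and $(1-\mu h_j)X_j\le X_{j+1}+(1+\delta)h_j$. Therefore

$$X_0\le\frac{1+\delta}{1-\delta}\,u\le u+3\delta H.\tag{19}$$

The slopes $\ell_j=X_j/Y_j$ satisfy $\ell_m=0$ and

$$\ell_j=\ell_{j+1}+\frac{\delta h_j}{Y_{j+1}},\qquad (1-\mu h_j)Y_j=Y_{j+1}+\frac{h_j}{\sqrt{1+\ell_j^2}}.$$

They increase as $j$ decreases. While $\ell_j\le R$, we have $(1-\mu h_j)Y_j\le Y_{j+1}e^{(\ell_j-\ell_{j+1})/\delta}$. Once $\ell_j>R$, we have $(1-\mu h_j)Y_j\le Y_{j+1}+h_j/R$. Using $H\ge Re^{R/\delta}$ and $u\le H$, we obtain

$$Y_0\le\frac{e^{R/\delta}+u/R}{1-\delta}\le\frac{4H}R=\frac{\delta^2(1-\theta)H}8.\tag{20}$$

In particular, $\mu Y_0\le1$.

**Step 2: the function.** Put

$$p=(\delta H,\,Y_0),\qquad c=(\delta,0)-\mu p=\big(\delta(1-\mu H),\,-\mu Y_0\big),\qquad o=p-c.$$

Let $\mathcal G$ be the convex hull of 0 and all points $c+e$, where $e$ is a unit vector in the quadrant $[0,\infty)\times(-\infty,0]$. Define

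$$\Phi(y)=\tfrac12\|y-o\|^2-\tfrac12\operatorname{dist}(y-o,\mathcal G)^2.$$

This is a translate of the Moreau envelope of the support function of $\mathcal G$. It is convex and 1-smooth, and $\nabla\Phi(y)$ is the projection of $y-o$ onto $\mathcal G$.

Let $y_j=p+z_j$, so that $y_j-o=(c+e_j)+(\|z_j\|-1)e_j$. Since $\langle c,e_j\rangle\ge0$, the point $c+e_j$ maximizes $\langle\cdot,e_j\rangle$ over $\mathcal G$. Thus $\nabla\Phi(y_j)=c+e_j$, and

$$\mu y_j+\nabla\Phi(y_j)=\mu z_j+(\delta,0)+e_j.$$

By (18), $y_0,\dots,y_m$ is a gradient descent trajectory of $\frac\mu2\|y\|^2+\Phi(y)$. It starts at $(d,0)$, where $d=\delta H+X_0$. By (19), $d\le u+4\delta H\le2H$. The step $H$ then takes $y_m$ to $\big(0,\ Y_0-1+(1+\mu)H\big)$.

Set $\varphi(y)=\Phi(dy)/d^2$ and $A=\big(Y_0-1+(1+\mu)H\big)/d$. Then $A\ge H/d\ge H/(u+4\delta H)$. Each $y_j$ has a positive first coordinate and a second coordinate in $[0,Y_0]$, and $Y_0\le\delta H/8\le\delta Ad/8$ by (20). This proves (b).

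**Step 3: the flat region.** Let $y\in[0,\delta d/8]\times[0,\infty)$. The first coordinate of $y-o$ is at most $\delta H/4-\delta(H-1)\le-\delta H/2$. Its second coordinate is at least $-(1+\mu)Y_0\ge-2Y_0$.

Each generator $g=c+e$ has first coordinate at least $\delta(1-\theta)$ and second coordinate in $[-2,0]$. By (20),

$$\langle g,y-o\rangle\le-\tfrac12\delta^2(1-\theta)H+4Y_0\le0.$$

So $y-o$ projects to 0, and $\nabla\Phi(y)=0$. This proves (a). ∎
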